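# ON THE ERROR ESTIMATES FOR PENALTY AND MULTIPLIER METHODS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bertsekas's 1976 theorem on quadratic penalty and multiplier methods. The setting is an equality constrained problem with twice continuously differentiable data, near a solution at which the constraint gradients are independent and the second order sufficiency condition holds. For multiplier vectors in any bounded set and all large penalty parameters $c$, the augmented Lagrangian has a unique minimizing point in a fixed ball. The errors in this point and in the updated multiplier are at most $M/c$ times the error in the current multiplier. We obtain existence, uniqueness and the estimates, for exact and inexact minimization together, from one convexity inequality that does not involve $c$. The proof uses no implicit function, fixed point or error bound theorem, and no Lipschitz condition on the Hessians.

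## 1. Introduction

A standard way of attacking the problem

$$
\text{minimize } f(x)\quad\text{subject to } h_i(x)=0,\qquad i=1,\dots,m, \tag{1}
$$

is to minimize over $x$, for a succession of vectors $y=y_k$ and scalars $c=c_k$, the augmented Lagrangian

$$
L(x,y,c)=f(x)+y'h(x)+\frac c2\|h(x)\|^2. \tag{2}
$$

Here $h=(h_1,\dots,h_m)'$, the norm is Euclidean, and a prime indicates a transpose. The quadratic penalty method keeps $y_k=0$. The multiplier method of Hestenes [8] and Powell [14] uses the minimizing point $x_k$ to set

$$
y_{k+1}=y_k+c_kh(x_k). \tag{3}
$$

Let $\bar x$ be a solution with Lagrange multiplier $\bar y$, satisfying assumption A of §2. Bertsekas [2], assuming also that the Hessians are Lipschitz continuous, showed that for bounded $y_k$ and large $c_k$ there is a unique minimizing point $x_k$ near $\bar x$, and that

$$
\|x_k-\bar x\|\le \frac{M\|y_k-\bar y\|}{c_k},\qquad
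\|y_{k+1}-\bar y\|\le \frac{M\|y_k-\bar y\|}{c_k}. \tag{4}
$$

He also treated inexact minimization. Similar results are due to Polyak and Tret'yakov [13].

The proof in [2] writes stationarity as a system of $n+m$ equations for the point and the updated multiplier. It estimates the remainders in the linearized system and invokes two lemmas of Polyak [12], one bounding the inverse of a bordered matrix uniformly in $c$ and one solving the nonlinear system. It then checks that the solution is a local minimum, and finally removes a local convexity hypothesis. The textbook proof [3, Prop. 2.4] dispenses with the Lipschitz condition and allows $\|y-\bar y\|<\delta c$. It solves the same system by an implicit function theorem over a compact range of values of $1/c$, and bounds the derivatives of the solution.

A second line of work starts from the quadratic growth of the augmented Lagrangian at $\bar x$; see [6], [7], [9], [10]. In [6], [7], [11] the rate of convergence is derived from a separate primal-dual error bound for the optimality conditions. Rockafellar [15], [16] relates sufficient conditions for optimality to local convexity of the augmented Lagrangian in $x$, and analyzes (3) as a proximal point iteration for a local dual problem. These theories cover many problems that we do not consider.

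Our proof is closest to this second line. It rests on the following observation. Fix a penalty parameter $\mu$ for which $L(\cdot,\bar y,\mu)$ is strongly convex near $\bar x$. If $c>\mu$ and $z$ is a stationary point of $L(\cdot,y,c)$, then

$$
L(x,y,c)=L(x,\lambda,\mu)+\frac{c-\mu}{2}\|h(x)-h(z)\|^2+\text{constant},
\qquad \lambda=y+(c-\mu)h(z).
$$

When $z$ is near $\bar x$, independence of the constraint gradients forces $\lambda$ to be near $\bar y$, *however large $y$ and $c$ may be*. The first term on the right is then strongly convex on a fixed ball, and both terms are minimized at $z$. Thus no system of equations has to be solved.

The ingredients are known. Convexification by a fixed penalty goes back to Arrow and Solow [1] and is used in [2]. The bound on $\lambda$ is of a standard kind (see, e.g., [4], [10]), and so is the passage from quadratic growth to existence. Strong convexity of $L(\cdot,\lambda,\mu)$ for $\lambda$ near $\bar y$ is central to [15]. Our contribution is to apply this convexity at an arbitrary stationary point, so that one inequality gives minimality, uniqueness and the rate $1/c$.

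The results are stated in §2 and proved in §3. In §4 we show that the additional conclusions of [3, Prop. 2.4] follow with little further work. Inequality constraints satisfying strict complementarity can be reduced to our setting as in [2, §5].

## 2. Error estimates for the generalized penalty algorithm

Let $f,h_i:R^n\to R$, and let $\bar x$ be a solution of (1). We write $B(\bar x,\varepsilon)$ for the open ball of radius $\varepsilon$ about $\bar x$, and $\nabla h(x)$ for the $n\times m$ matrix with columns $\nabla h_i(x)$. Derivatives of $L$ are taken with respect to $x$. Our only hypothesis is assumption A of [2].

**A.1.** The functions $f$ and $h$ are of class $C^2$ on some ball $B(\bar x,\varepsilon)$.

**A.2.** The matrix $\nabla h(\bar x)$ has rank $m$, and $\nabla f(\bar x)+\nabla h(\bar x)\bar y=0$.

**A.3.** The matrix $H=\nabla^2f(\bar x)+\sum_i\bar y^i\nabla^2h_i(\bar x)$ satisfies $w'Hw>0$ whenever $w\ne0$ and $\nabla h(\bar x)'w=0$.

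The first proposition concerns exact minimization.

**PROPOSITION 1.** *Under assumption A there exist $r\in(0,\varepsilon)$ and $M>0$ with the following property. For each bounded set $S\subset R^m$ there is a scalar $c_1^*\ge0$ such that, for all $c>c_1^*$ and $y\in S$, the function $L(\cdot,y,c)$ has a unique minimizing point $x(y,c)$ over $B(\bar x,r)$. This is its only stationary point in the ball. With $\tilde y(y,c)=y+ch[x(y,c)]$, we have*

$$
\|x(y,c)-\bar x\|+\|\tilde y(y,c)-\bar y\|\le\frac{M\|y-\bar y\|}{c}. \tag{5}
$$

The consequences for the algorithms are those drawn in [2]. For instance, let $S$ be a ball centered at $\bar y$ and containing $y_0$. Suppose that $\inf_k c_k>\max\{c_1^*,M\}$ and that the minimizations return $x_k=x(y_k,c_k)$. Then the iterates (3) stay in $S$ and converge to $\bar y$ at least linearly, and superlinearly if $c_k\to\infty$.

The second proposition covers minimizations that are stopped when the gradient is small.

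**PROPOSITION 2.** *Let assumption A hold. The constants $r$ and $M$ of Proposition 1 can be chosen so that the following is also true. Given a bounded set $S\subset R^m$ and bounded nonnegative sequences $\{\gamma_k\}$, $\{\eta_k\}$, there is a scalar $c_2^*\ge0$ such that, for all $k$, $c>c_2^*$, $y\in S$ and $a\in R^n$ with $\|a\|\le\gamma_k/c$, the equation $\nabla L(x,y,c)=a$ has exactly one solution $x_a$ in $B(\bar x,r)$. With $\tilde y_a=y+ch(x_a)$, we have*

$$
\|x_a-\bar x\|+\|\tilde y_a-\bar y\|\le\frac{M(\|y-\bar y\|^2+\gamma_k^2)^{1/2}}{c}. \tag{6}
$$

*If also $\|a\|\le\eta_k\|h(x_a)\|$, then*

$$
\|x_a-\bar x\|+\|\tilde y_a-\bar y\|\le\frac{M(1+4\eta_k^2)^{1/2}\|y-\bar y\|}{c}. \tag{7}
$$

These statements contain Propositions 1 and 2 of [2], without the Lipschitz assumption B made there. Neither $r$ nor $M$ depends on $S$.

The function $L(\cdot,y,c)$ itself need not be convex on any ball independent of $c$. For example, $f(x)=x_1^2$ and $h(x)=x_2-x_1^2$ satisfy A with $\bar x=0$, $\bar y=0$. The second derivative of $L(\cdot,0,c)$ with respect to $x_1$ at $(0,s)$ is $2-2cs$, which is negative for $s>1/c$. This is why we use convexity only at one fixed value of the penalty parameter.

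## 3. Proofs of Propositions 1 and 2

Translate so that $\bar x=0$. Choose $\mu>0$ such that $H+\mu\nabla h(0)\nabla h(0)'$ is positive definite. This is possible by the usual argument for the Finsler–Debreu lemma [5]. Otherwise there would be unit vectors $w_j$ with $w_j'Hw_j+j\|\nabla h(0)'w_j\|^2\le0$ for $j=1,2,\dots$, and a limit point $w$ would satisfy $\nabla h(0)'w=0$ and $w'Hw\le0$, contrary to A.3. Put

$$
g(x)=L(x,\bar y,\mu)-f(0). \tag{8}
$$

Then $g(0)=0$, $\nabla g(0)=0$, and $\nabla^2g(0)=H+\mu\nabla h(0)\nabla h(0)'$ is positive definite.

**LEMMA.** *There are constants $\sigma\in(0,1]$, $K\ge1$ and $r\in(0,\varepsilon)$ such that the following holds on $X=\{x:\|x\|\le r\}$. If $z\in X$, $q\in R^m$, and the vector $a=\nabla g(z)+\nabla h(z)q$ satisfies $\|a\|\le r$, then*

$$
\|q\|\le K(\|z\|+\|a\|),\qquad \|h(z)\|\le K\|z\|, \tag{9}
$$

*and*

$$
g(x)-g(z)+q'[h(x)-h(z)]-a'(x-z)\ge\sigma\|x-z\|^2\qquad\forall x\in X. \tag{10}
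$$

*Proof.* By continuity and A.2, there are $\rho\in(0,\varepsilon)$, $\sigma\in(0,1]$ and $\beta>0$ such that, for $\|x\|\le\rho$:

- the eigenvalues of $\nabla^2(g+q'h)(x)$ are at least $2\sigma$ whenever $\|q\|\le\rho$;
- $\|\nabla h(x)q\|\ge\beta\|q\|$ for all $q$.

The maps $\nabla g$ and $h$ are $C^1$ and vanish at $0$, so for $\|z\|\le\rho$ their norms are at most a constant times $\|z\|$. Since $\beta\|q\|\le\|a\|+\|\nabla g(z)\|$, there is a $K\ge1$ for which (9) holds for all $\|z\|\le\rho$ and all $q$.

Take $r=\rho/(2K)$. If $\|z\|\le r$ and $\|a\|\le r$, then (9) gives $\|q\|\le\rho$. Now (10) is Taylor's theorem for $g+q'h$, whose gradient at $z$ is $a$. Q.E.D.

The choice $z=0$, $q=0$ in (10) gives

$$
g(x)\ge\sigma\|x\|^2\qquad\forall x\in X. \tag{11}
$$

We treat the two propositions together; for Proposition 1 alone, read $a=0$ throughout. Fix $c>2\mu$, $y\in R^m$, and $a\in R^n$ with $\|a\|\le\sigma r/2$. Write $t=c-\mu$ and $e=y-\bar y$. Up to an additive constant, $L(x,y,c)-a'x$ equals

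$$
F(x)=g(x)+\frac1{2t}\|e+th(x)\|^2-a'x. \tag{12}
$$

Thus the solutions of $\nabla L(x,y,c)=a$ are the stationary points of $F$.

*Step 1: if $\|e\|^2<\sigma r^2t$, then $F$ has a stationary point in the interior of $X$.* For $\|x\|=r$, (11) gives

$$
F(x)\ge\sigma r^2-\|a\|r\ge\frac{\sigma r^2}{2}>\frac{\|e\|^2}{2t}=F(0).
$$

Hence the minimum of $F$ over the compact set $X$ is attained at an interior point.

*Step 2: any stationary point $z\in X$ is the unique minimizing point of $F$ over $X$.* Put $q=e+th(z)$. Stationarity says that $\nabla g(z)+\nabla h(z)q=a$, so the lemma applies. Substitute $e+th(x)=q+t[h(x)-h(z)]$ in (12) and expand the square. This shows that $F(x)-F(z)$ is the left side of (10) plus $\frac t2\|h(x)-h(z)\|^2$. Therefore

$$
F(x)-F(z)\ge\sigma\|x-z\|^2\qquad\forall x\in X. \tag{13}
$$

In particular, $X$ contains at most one stationary point.

*Step 3: the estimate.* Let $z$ and $q$ be as in Step 2. Since $h(z)=(q-e)/t$, we have $-q'h(z)\le\|q\|\|e\|/t$. Take $x=0$ in (10), and use (11) and then (9):

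$$
2\sigma\|z\|^2\le a'z-q'h(z)\le(\|z\|+\|a\|)\left(\|a\|+\frac{K\|e\|}{t}\right).
$$

It follows that

$$
\|z\|\le\frac1\sigma\left(\|a\|+\frac{K\|e\|}{t}\right). \tag{14}
$$

Indeed, if $\|z\|>\|a\|$ we divide by $2\sigma\|z\|$, and otherwise (14) holds because $\sigma\le1$.

The vector $y+ch(z)-\bar y$ equals $q+\mu h(z)$, so by (9) its norm is at most $K(1+\mu)\|z\|+K\|a\|$. Together with (14) and $t>c/2$, this gives

$$
\|z\|+\|y+ch(z)-\bar y\|\le M\left(\frac{\|e\|^2}{c^2}+\|a\|^2\right)^{1/2}, \tag{15}
$$

where one may take $M=3K(2+K+\mu K)/\sigma$.

*Proof of Proposition 1.* Let $b$ be an upper bound for $\|y-\bar y\|$ on $S$, and put $c_1^*=2\mu+b^2/(\sigma r^2)$. For $c>c_1^*$ and $y\in S$, Steps 1–3 apply with $a=0$, and (15) is (5). Q.E.D.

*Proof of Proposition 2.* Let $\Gamma$ bound both sequences, and put

$$
c_2^*=\max\{c_1^*,\ 2\Gamma/(\sigma r),\ (1+2\Gamma)M\}.
$$

For $c>c_2^*$, $y\in S$ and $\|a\|\le\gamma_k/c$, Steps 1–3 apply. They give the unique solution $x_a=z$, and (15) gives (6).

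We pass to (7) as in [2]. If $\|a\|\le\eta_k\|h(z)\|$, then (15) implies

$$
c\|h(z)\|\le\|e\|+\frac{M\|e\|}{c}+M\eta_k\|h(z)\|.
$$

Since $c+M\le2(c-M\eta_k)$, we get $\|h(z)\|\le2\|e\|/c$. Thus $\|a\|\le2\eta_k\|e\|/c$, and (15) gives (7). Q.E.D.

## 4. A larger multiplier region and the dual functional

The size of $y-\bar y$ entered §3 only through Step 1. Replacing that step by a connectedness argument gives the larger region of [3, Prop. 2.4]. We also obtain derivative formulas like those of [2, Prop. 4] for the dual functional

$$
d_c(y)=\min_{x\in X}L(x,y,c).
$$

This function is finite on $R^m$ because $X$ is compact, and concave because $L$ is affine in $y$. We keep the notation of §3 and put $\delta=r/(2M)$.

**PROPOSITION 3.** *Under assumption A, the existence and uniqueness statements of Proposition 1 and the estimate (5) hold for all $(y,c)$ in*

$$
D=\{(y,c):c>2\mu,\ \|y-\bar y\|<\delta c\}.
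$$

*The map $x(y,c)$ is continuously differentiable on $D$. For $(y,c)\in D$ and $x=x(y,c)$, the matrix $\nabla^2L(x,y,c)$ is positive definite, and*

$$
\nabla d_c(y)=h(x),\qquad
\nabla^2d_c(y)=-\nabla h(x)'[\nabla^2L(x,y,c)]^{-1}\nabla h(x). \tag{16}
$$

*Proof.* Fix $c>2\mu$, take $a=0$, and let $Y=B(\bar y,\delta c)$. Let $Y_1$ be the set of $y\in Y$ for which $L(\cdot,y,c)$ attains its minimum over $X$ at some point with $\|x\|\le r/2$. Define $Y_2$ in the same way with $\|x\|=r$. Both sets are closed in $Y$, by compactness and continuity.

An interior minimizing point is stationary. By Step 3 its norm is at most $M\delta=r/2$, and by Step 2 it is the only minimizing point. Hence $Y_1$ and $Y_2$ cover $Y$ and are disjoint. Since $Y$ is connected and $\bar y\in Y_1$ by (11) and (12), we have $Y_1=Y$. Steps 2 and 3 now give the first assertion.

By (13), the eigenvalues of $\nabla^2L$ at $x(y,c)$ are at least $2\sigma$. Near each point of $D$, the ordinary implicit function theorem therefore gives a $C^1$ solution of $\nabla L(x,y,c)=0$ with values in $X$. By Step 2 this solution is $x(y,c)$. Its Jacobian with respect to $y$ is $-[\nabla^2L]^{-1}\nabla h$. Differentiating $d_c(y)=L[x(y,c),y,c]$ and using $\nabla L=0$ gives the first formula in (16). A second differentiation gives the other. Q.E.D.

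On $D$, iteration (3) is thus the gradient step $y_{k+1}=y_k+c_k\nabla d_{c_k}(y_k)$.

## 5. Conclusions

Under assumption A, the estimates of [2] for exact and inexact minimization follow from Taylor's theorem and compactness. The inequality (10) at the solution $\bar x$ gives existence. The same inequality at a stationary point gives minimality and uniqueness, and the sum of the two gives the rate. Uniformity in $c$ needs no separate argument, since the constants of the lemma are fixed before $c$ and $y$ are introduced. The implicit function theorem appears only in §4, for differentiability statements that are not part of Propositions 1 and 2.
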